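# LIMITS OF HILBERT SPACE REGULARIZATION IN DUAL SEMISMOOTH NEWTON METHODS FOR ELASTO-PLASTIC CONTACT PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Moreau-Yosida/Tichonov regularization of the Fenchel dual of one time step of elasto-plastic contact is studied for arbitrary Hilbert regularization spaces. For a homogeneous isotropic body with constant yield stress, a smooth volume force is constructed whose translates limit every load-independent regularization. In three dimensions, an $L^6$ norm gap and the Tichonov weight $1/\gamma$ force a root mean square error of at least $c\gamma^{-3/4}$ on these loads, and $H^1_0$ attains this order. Without any norm gap assumption, and again in three dimensions, the ball on which every Newton step contracts by a fixed small factor has a radius at most proportional to the largest error on these loads. Here the error is assumed small and the coupling of the two dual variables bounded. It is also shown that regularizations chosen independently of the yield bound cannot combine a local superlinear Newton estimate with convergence for all measurable yield bounds, if these are approximated from below or at a prescribed rate.

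*Mathematics Subject Classification.* 49M15, 49M29, 74C05, 41A46.

*Key words and phrases.* Elasto-plastic contact, Fenchel duality, Tichonov regularization, norm gap, semismooth Newton method, lower bounds.

## 1. INTRODUCTION

We are concerned with one implicit time step of small strain elasto-plasticity with the von Mises yield condition, linear hardening and frictionless contact. Generalized Newton methods are standard solvers in plasticity, see e.g. [5]. Their analysis in function space rests on a norm gap, without which the usual Newton derivative of the pointwise maximum fails [6, 14]. This obstacle is discussed for convex variational problems in [2], and the mesh dependence of unregularized active set methods for obstacle and contact problems is studied in [12]. Recent globalizations [1, 15] obtain their superlinear phase under a semismoothness hypothesis.

Building on [4], Hintermüller and Rösel [9] create a norm gap by regularizing the dual problem in a Hilbert space $H$. They impose two conditions: the feasible elements of $H$ are dense in the feasible set (Assumption 4.1), and the stress components of $H$ lie in $L^6$ (Assumption 6.4). The first yields convergence of the path, and the second yields local superlinear convergence for each subproblem. The space is otherwise free, and their outlook suggests other couplings of the parameters. Density in concrete Lebesgue and Sobolev spaces is examined in [7, 8]. The counterexamples for discontinuous bounds in [8] are the closest predecessors of our section 4.

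The present paper asks how much can be gained by another choice of the space, the Tichonov form or the parameters. We know of no earlier lower bound that covers all such choices. Our results are as follows.

- For a homogeneous isotropic material, the translates of one smooth force give a lower bound on the error of every load-independent regularization (Theorem 3.4). In three dimensions, no path of the type considered in [9] improves on the order $\gamma^{-3/4}$ for these loads (Corollary 3.5).
- In dimension $N$, a small error $\mathcal E$ on these loads confines the ball of fast Newton contraction to a radius of order $\mathcal E^{N/3}$, plus the violation of the yield constraint (Theorem 5.2). The constants depend on the regularization only through the coupling of the two dual variables. The exponents in both results are sharp (Proposition 6.1).
- If the regularizations are fixed before the yield bound, and that bound is approximated from below or at a prescribed rate, then a local superlinear Newton estimate excludes convergence for all measurable bounds (Theorem 4.2, Corollary 5.3). In particular, no single space satisfies both assumptions of [9] for all bounds admitted there.

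A norm gap does not imply compactness, as the span of the Rademacher functions shows. We therefore use trace estimates, in the spirit of the dimension bound for Hilbertian subspaces of $\ell_r^n$ in [3]. Averaging over translates is a classical device for widths [10]. The random sets in section 4 are an instance of Maurey's empirical method [13], and the starting points in section 5 generalize the concentrating perturbations of [6].

## 2. PROBLEM FORMULATION

We work in the setting of [9, sections 2 and 3]. The body $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded Lipschitz domain, clamped on a boundary part of positive measure. The corresponding space of $H^1$ displacements is $X$. The normal trace $\tau_n:X\to Z:=H^{1/2}(\Gamma_c)$ on the contact boundary is bounded and surjective, and $\Gamma_c=\emptyset$ is allowed. By $Q_0$ we denote the symmetric, trace-free $L^2$ tensor fields, and $|\cdot|$ is the Frobenius norm.

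With $Y:=X\times Q_0$, the time step reads
$$\min_{y=(u,p)\in Y}\ \tfrac12\langle Dy,y\rangle+l(y)+\int_\Omega\beta|p|\,dx\quad\text{subject to }\tau_nu\le\psi ,\tag{2.1}$$
where the symmetric elliptic operator $D$ is given by
$$\langle Dy,y\rangle=\int_\Omega\mathbb C(\varepsilon(u)-p):(\varepsilon(u)-p)+\tilde{\mathbb H}p:p\,dx .$$
The data are a load $l\in Y^*$, a gap $0\le\psi\in Z$ and a yield bound
$$\beta\in\mathfrak B:=\{\beta\in L^2(\Omega):\beta\ge\sigma_y\},\qquad\sigma_y>0 .$$
Under isotropic hardening, $\beta-\sigma_y$ records the hardening accumulated in earlier steps.

**The dual problem.** Let $\Lambda(u,p):=[\tau_nu,p]$. Since $\Lambda$ is surjective, the scalar product $(v,v')_V:=\langle\Lambda^*v,D^{-1}\Lambda^*v'\rangle$ induces an equivalent norm on $V:=Z^*\times Q_0$. We fix $c_0$ with $\|q\|_{L^2}\le c_0\|[z,q]\|_V$. Setting $w:=\Lambda D^{-1}l+[\psi,0]$, the dual of (2.1) is
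$$\min\ J(v):=\tfrac12\|v\|_V^2-\langle w,v\rangle\quad\text{over }K_\beta:=\{[z,q]\in V:z\le0,\ |q|\le\beta\}.\tag{2.2}$$
Its solution $\bar v=[\bar z,\bar q]$ yields the solution $\bar y=D^{-1}(\Lambda^*\bar v-l)$ of (2.1). We have
$$w=(\bar v,\cdot)_V+\bar\lambda,\qquad\bar\lambda:=[\psi-\tau_n\bar u,\,-\bar p],\tag{2.3}$$
and optimality means that $\bar\lambda$ is normal to $K_\beta$ at $\bar v$. For $y=D^{-1}(\Lambda^*v-l)$ it holds that $\langle D(y-\bar y),y-\bar y\rangle=\|v-\bar v\|_V^2$. Errors in $V$ are therefore energy errors of the displacement and the plastic strain.

## 3. REGULARIZATION

**Definition 3.1** (Regularization). A *regularization pair* consists of a subspace $H=H_1\times H_2$ of $L^2(\Gamma_c)\times Q_0$ and a symmetric positive semidefinite form $b$ on $H$. Under the norm
$$\|v\|_H^2:=\|v\|_V^2+b(v,v),$$
$H$ is required to be complete and continuously embedded in $L^2(\Gamma_c)\times Q_0$. A *regularization* is such a pair together with a proper, convex, lower semicontinuous function $\Phi$ on $H$.

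The regularized problem
$$\min_{v\in H}\ J(v)+\tfrac12b(v,v)+\Phi(v)\tag{3.1}$$
has a unique solution. By monotonicity of $\partial\Phi$, the solutions $v,v'$ for two data $w,w'$ satisfy
$$\|v-v'\|_H^2\le\langle w-w',v-v'\rangle.\tag{3.2}$$
The main example of $\Phi$ is the Moreau-Yosida penalty
$$\Phi_{\gamma,\beta}(z,q):=\tfrac\gamma2\|z^+\|^2_{L^2(\Gamma_c)}+\tfrac\gamma2\|(|q|-\beta)^+\|^2_{L^2(\Omega)},\qquad\gamma\ge1 .$$
Up to optional shifts, the path of [9] is $(H,b/\gamma,\Phi_{\gamma,\beta_\gamma})$ with fixed $(H,b)$ and $\sigma_y\le\beta_\gamma\le\beta$.

**Concentration.** We write $B_h(x)$ for the ball of radius $h$ about $x$, and $B_h:=B_h(0)$. To a regularization pair we assign
$$\omega(h):=\sup\Big\{|B_h|^{-1/2}\int_{B_h(x)\cap\Omega}|q|\ :\ x\in\mathbb R^N,\ \|[z,q]\|_H\le1\Big\}.$$
Clearly $\omega\le c_0$. A norm gap $H_2\subset L^r$, $2<r\le\infty$, implies by the closed graph theorem that, for some $M\ge1$,
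$$\|q\|_{L^r}^2\le M\|[z,q]\|_H^2\quad\text{for all }[z,q]\in H.\tag{3.3}$$
Hölder's inequality then gives
$$\omega(h)\le M^{1/2}|B_h|^{1/2-1/r}.\tag{3.4}$$

**A family of smooth loads.** For the quantitative results we use the simplest material.

**Assumption 3.2** (Homogeneous isotropic material). *The tensor $\mathbb Cp=\mu_1\operatorname{tr}(p)I+2\mu_2p$ is constant and positive definite, $\tilde{\mathbb H}=kI$ with a constant $k>0$, and $\beta\equiv\sigma_y$.*

This covers kinematic and isotropic hardening from a zero initial state. Let $T:=(e_1\otimes e_2+e_2\otimes e_1)/\sqrt2$.

**Lemma 3.3** (A spherical plastic zone). *Let Assumption 3.2 hold and let $R>0$. There exist $r_0\in(0,R)$, $t>0$, a force $f\in C_0^\infty(B_R)^N$, a displacement $\bar u\in W^{2,\infty}$ and Lipschitz fields $\bar p,\bar q$, all compactly supported in $B_R$, with the following properties.*

*(i) With $\bar\sigma:=\mathbb C(\varepsilon(\bar u)-\bar p)$, it holds that $-\operatorname{div}\bar\sigma=f$ and $\bar q=k\bar p-\operatorname{dev}\bar\sigma$.*

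*(ii) $|\bar q|\le\sigma_y$ everywhere, $\bar q=\sigma_yT$ on $B_{r_0}$, and $\bar p=-t(1-|x|^2/r_0^2)^+\,T$.*

*(iii) $\bar q$ is smooth on $\{|x|\ge r_0\}$ up to the boundary. For a smooth function $\kappa>0$ on the unit sphere,*
$$T:\bar q(x)=\sigma_y-\kappa(x/|x|)\,(|x|-r_0)^++O\big((|x|-r_0)^2\big).$$

*Proof.* See appendix A. □

Fix a small $R$, and let $U$ be any open ball with $U+B_R\subset\Omega$. For $a\in U$ consider the load
$$l_a(u,p):=-\int_\Omega f(x-a)\cdot u\,dx .$$
Put $\bar p_a:=\bar p(\cdot-a)$, and define $\bar u_a,\bar q_a$ likewise. By (i), $D(\bar u_a,\bar p_a)+l_a=\Lambda^*[0,\bar q_a]$. By (ii), $\bar\lambda_a=[\psi,-\bar p_a]$ is normal to $K_{\sigma_y}$ at $\bar v_a:=[0,\bar q_a]$. Hence $\bar v_a$ solves (2.2).

Given a regularization that does not depend on $a$, let $v_a$ solve (3.1) for the load $l_a$, and set
$$\mathcal E:=\Big(\frac1{|U|}\int_U\|v_a-\bar v_a\|_V^2\,da\Big)^{1/2}.$$

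**Theorem 3.4** (Accuracy forces concentration). *Under Assumption 3.2 there are $c_1,h_0>0$, depending only on the body, the material, $f$ and $U$, such that every regularization independent of $a$ satisfies*
$$\omega(h)+h^{-3/2}\mathcal E\ \ge\ c_1\qquad\text{for all }0<h\le h_0.\tag{3.5}$$

*Proof.* See appendix B. □

**Corollary 3.5** (Error caused by a norm gap). *Let Assumption 3.2 hold, and let all regularizations be independent of $a$.*

*(i) If (3.3) holds, then*
$$\mathcal E\ge c\,M^{-\frac{3}{2N(1-2/r)}},$$
*where $c>0$ depends on $r$ but not on the regularization.*

*(ii) Let $N=3$, let $(H,b)$ be fixed with $H_2\subset L^6$, and consider any path of regularizations $(H,b/\gamma,\Phi_\gamma)$, $\gamma\ge1$. Then $\mathcal E\ge c\gamma^{-3/4}$ with $c>0$ independent of $\gamma$. For all $a$ in a residual subset of $U$, the error $\|v_a-\bar v_a\|_V$ is not $O(\gamma^{-s})$ for any $s>3/4$.*

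*Proof.* (i) Take $h=c'M^{-1/(N(1-2/r))}$. For small $c'$ we have $h\le h_0$ and, by (3.4), $\omega(h)\le c_1/2$. Now apply (3.5).

(ii) Estimate (3.3) holds with $r=6$ and $M=C\gamma$, which gives the first claim. The set of all $a$ whose error is at most $n\gamma^{-3/4-1/n}$ for every $\gamma\ge n$ is closed in $U$ by (3.2). It contains no ball, because the first claim applies to that ball as well. The union of these sets over $n\in\mathbb N$ is thus meagre. □

## 4. DENSITY OF CONVEX INTERSECTIONS

We now admit general materials and variable yield bounds. The hypothesis on a regularization pair is
$$\omega(h)\to0\quad\text{as }h\to0.\tag{4.1}$$
By (3.4), every norm gap implies (4.1). In section 5 we show that a local superlinear Newton estimate implies it too.

**Lemma 4.1** (Sampling on a small set). *Let finitely many regularization pairs satisfying (4.1) and finitely many bounded fields $\varphi\in Q_0$ be given. For $\delta,\epsilon\in(0,1)$ there is an open set $F\subset\Omega$ with $|F|\le2\delta|\Omega|$ such that*
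$$\Big|\frac1\delta\int_Fq:\varphi-\int_\Omega q:\varphi\Big|\le\epsilon\|[z,q]\|_H,\qquad\frac1\delta\int_F|\varphi|\le\int_\Omega|\varphi|+\epsilon$$
*for each of these pairs and fields and all $[z,q]\in H$.*

*Proof.* Intersect $\Omega$ with the open cubes of a grid of width $h\le1$. This gives at most $Ch^{-N}$ nonempty cells $S$, each contained in a ball of radius $h$. Let $\xi_S\in\{0,1\}$ be independent random variables with mean $\delta$, and let $F$ be the union of the cells with $\xi_S=1$.

The functional $\ell_S(z,q):=\int_Sq:\varphi$ has norm at most $\|\varphi\|_\infty|B_h|^{1/2}\omega(h)$ in $H^*$. As $H^*$ is a Hilbert space, independence yields
$$\mathbb E\Big\|\sum_S(\xi_S/\delta-1)\ell_S\Big\|_{H^*}^2\le\frac1\delta\sum_S\|\ell_S\|_{H^*}^2\le\frac C\delta\|\varphi\|_\infty^2\,\omega(h)^2 .$$
The variable $\delta^{-1}\int_F|\varphi|$ has mean $\int_\Omega|\varphi|$ and variance $O(h^N)$. Hence, as $h\to0$, all the displayed inequalities of the lemma hold with probability tending to one. By Markov's inequality, $|F|\le2\delta|\Omega|$ has probability at least $1/2$. □

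**Theorem 4.2** (Loss of the accumulated hardening). *Let $(H^n,b_n)$ be regularization pairs, each satisfying (4.1), and let $\gamma_n\to\infty$ and $0\le\eta_n\to0$. Then there exist an open set $F\subset\Omega$ of arbitrarily small measure and a dense $G_\delta$ set $\mathfrak B_0\subset\mathfrak B$ with the following properties.*

*Let $l,\psi,\beta$ be any data, let $\beta_n\in\mathfrak B$ satisfy $\|(\beta_n-\beta)^+\|_{L^2}\le\eta_n$, and let $v_n$ solve (3.1) for $(H^n,b_n,\Phi_{\gamma_n,\beta_n})$. Then $(v_n)$ is bounded in $V$, and:*

*(i) If $\beta=\sigma_y$ on $F$, every weak cluster point of $(v_n)$ lies in $K_{\sigma_y}$.*

*(ii) If $\beta\in\mathfrak B_0$, the same holds for a subsequence.*

*(iii) Suppose in addition that every element of $K_{\sigma_y}$ is the limit in $V$ of elements $\tilde v_n\in H^n\cap K_{\sigma_y}$ with $b_n(\tilde v_n,\tilde v_n)\to0$. Then the sequence in (i) and the subsequence in (ii) converge strongly to the solution of (2.2) for the constant bound $\sigma_y$.*

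*Proof.* Put $\tau_n':=\gamma_n^{-1/2}+\eta_n$, and let $(\varphi_i)$ be a dense sequence of bounded fields in $Q_0$. Fix a small $\delta_0>0$, set $\delta_j:=2^{-j}\delta_0$, and choose $n_1<n_2<\dots$ with $\tau_n'\le\delta_j/j$ for $n\ge n_j$. Let $F_j$ be given by Lemma 4.1 for the pairs with $n_j\le n<n_{j+1}$, the fields $\varphi_1,\dots,\varphi_j$, $\delta=\delta_j$ and $\epsilon=1/(2j)$. Define
$$F:=\bigcup_{j\ge1}F_j,\qquad\mathfrak O_j:=\{\beta\in\mathfrak B:\|\beta-\sigma_y\|_{L^2(F_j)}<\delta_j/j\},\qquad\mathfrak B_0:=\bigcap_m\bigcup_{j\ge m}\mathfrak O_j .$$
Then $|F|\le2\delta_0|\Omega|$. Each $\mathfrak O_j$ is open in $\mathfrak B$. Replacing a given $\beta$ by $\sigma_y$ on $F_j$ produces elements of $\mathfrak O_j$ that tend to $\beta$, since $|F_j|\to0$. By Baire's theorem, $\mathfrak B_0$ is a dense $G_\delta$ set.

Comparing $v_n=[z_n,q_n]$ with $0$ in (3.1) gives
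$$\|v_n\|_{H^n}\le C,\qquad\|z_n^+\|_{L^2}+\|(|q_n|-\beta)^+\|_{L^2}\le C\tau_n'.\tag{4.2}$$
Let $\beta\in\mathfrak O_j$, $n_j\le n<n_{j+1}$ and $i\le j$. Since $|q_n|\le\sigma_y+(\beta-\sigma_y)+(|q_n|-\beta)^+$, Lemma 4.1 and (4.2) imply
$$\int_\Omega q_n:\varphi_i\le\frac1{\delta_j}\int_{F_j}|q_n||\varphi_i|+\frac Cj\le\sigma_y\int_\Omega|\varphi_i|+\frac{C(1+\|\varphi_i\|_{L^2})}j.\tag{4.3}$$
Along such indices, a weak cluster point $[z,q]$ satisfies $\int q:\varphi\le\sigma_y\int|\varphi|$ for all $\varphi\in Q_0$. Thus $|q|\le\sigma_y$, and $z\le0$ follows from (4.2). In case (i), $\beta$ lies in every $\mathfrak O_j$, and in case (ii) it lies in infinitely many. This proves (i) and (ii).

For (iii), let $v^\circ$ minimize $J$ over $K_{\sigma_y}$ and approximate it by $\tilde v_n$ as assumed. The penalty vanishes at $\tilde v_n$, so $\limsup J(v_n)\le J(v^\circ)$. Every weak cluster point in $K_{\sigma_y}$ therefore equals $v^\circ$. Along the sequence or subsequence in question we obtain $v_n\rightharpoonup v^\circ$ and $J(v_n)\to J(v^\circ)$, which imply strong convergence. □

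The shifted penalties of [9] majorize the unshifted ones and are $O(1/\gamma)$ on $K_{\sigma_y}$, so the proof covers them as well. For the pairs $(H,b/\gamma_n)$, the hypothesis of (iii) holds whenever $H\cap K_{\sigma_y}$ is dense in $K_{\sigma_y}$.

**Corollary 4.3** (Generic failure of density). *If $(H,b)$ satisfies (4.1), then $H\cap K_\beta=H\cap K_{\sigma_y}$ for all $\beta$ in a dense $G_\delta$ subset of $\mathfrak B$. For every such $\beta\not\equiv\sigma_y$, the set $H\cap K_\beta$ is not dense in $K_\beta$.*

*Proof.* Take $(H^n,b_n)=(H,b)$. A constant sequence in $H\cap K_\beta$ satisfies (4.2), and hence (4.3). □

In particular, the density of smooth fields stated for all measurable bounds in [9, Lemma 5.4] needs a further hypothesis, in line with [8]. By Corollary 4.3, it cannot be recovered by passing to another fixed Hilbert space with a norm gap.

**Remark 4.4** (The limit is wrong for smooth forces). Let $\mathbb C,\tilde{\mathbb H}$ be as in Assumption 3.2, and let $|F|<|\Omega|$. Put $\beta=\sigma_y$ on $F$ and $\beta=2\sigma_y$ elsewhere. Choose $u^\infty\in C_0^\infty(\Omega)^N$ such that $p^\infty:=2\mu_2(2\mu_2+k)^{-1}\operatorname{dev}\varepsilon(u^\infty)$ does not vanish a.e. on $\Omega\setminus F$. With $y^\infty=(u^\infty,p^\infty)$ and $s>0$, the load $l=-sDy^\infty$ is a smooth volume force. Comparison with $sy^\infty$ in (2.1) gives $\|\bar y-sy^\infty\|_Y^2\le Cs$. For large $s$, therefore, $\bar p\ne0$ on a subset of $\Omega\setminus F$ of positive measure, and there $|\bar q|=2\sigma_y$. By Theorem 4.2(i), $\bar v$ is not even a weak cluster point of $(v_n)$.

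## 5. SEMISMOOTH NEWTON METHOD

In this section the Newton method is applied to (3.1) with $\Phi=\Phi_{\gamma,\sigma_y}$, $\gamma\ge1$. Let $P$ be the pointwise projection onto $\{|q|\le\sigma_y\}$. We set $P'(q):=I$ if $|q|\le\sigma_y$. Otherwise $P'(q):=(\sigma_y/|q|)(I-n\otimes n)$ with $n=q/|q|$. Define
$$\mathfrak m(z,q):=[z^+,\,q-P(q)],\qquad G(z,q):=\operatorname{diag}\big(\chi_{\{z>0\}},\,I-P'(q)\big).$$
The step $v^0\mapsto v^1$ of [9, Algorithm 6.8] is then determined by
$$(v^1,v)_H+\gamma\big(\mathfrak m(v^0)+G(v^0)(v^1-v^0),v\big)_{L^2}=\langle w,v\rangle\quad\text{for all }v\in H.\tag{5.1}$$

**Contraction radius.** Let $v^*=[z^*,q^*]$ solve (3.1). For $\theta>0$, let $\varrho(\theta)$ be the supremum of all $\varrho\ge0$ such that
$$\|v^1-v^*\|_H\le\theta\|v^0-v^*\|_H\quad\text{whenever }\|v^0-v^*\|_H\le\varrho .$$
The local superlinear estimate $\|v^1-v^*\|_H=o(\|v^0-v^*\|_H)$ of the semismooth theory means that $\varrho(\theta)>0$ for every $\theta>0$.

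We use two further quantities. The violation $\delta_*:=\|(|q^*|-\sigma_y)^+\|_{L^2}$ is at most $c_0\|v^*-\bar v\|_V$. The coupling constant $L$ is the norm of $[z,q]\mapsto[0,q]$ in $H$. It is uniformly bounded over all forms $b$ without mixed terms in $z$ and $q$, and also along each path $(H,b/\gamma)$ of [9].

**Lemma 5.1** (Concentration prevents contraction). *Let the load be arbitrary, $0<\omega_0<\omega(h)$, and $\delta_*\le\sigma_y\omega_0|B_h|^{1/2}/(28c_0)$. Then*
$$\varrho(\theta)\le\frac{4L\sigma_y}{\omega_0}|B_h|^{1/2}\qquad\text{for }\theta=\frac{\omega_0^2}{40L(L+c_0^2)}.$$

*Proof.* We begin with a pointwise estimate. Write $q^\circ:=P(q^*)$ and $\xi:=q^*-q^\circ$, so that $\|\xi\|_{L^2}=\delta_*$. For $q=q^*+e$ set
$$R:=P(q)-q^\circ-P'(q)e,\qquad R^\circ:=P(q)-q^\circ-P'(q)(q-q^\circ).$$
If $|q|\le\sigma_y$, then $R^\circ=0$. Otherwise decompose $q^\circ=\alpha n+q^\perp$ with $q^\perp:n=0$ and $|\alpha|\le\sigma_y$. Then
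$$R^\circ:(q-q^\circ)=(\sigma_y-\alpha)(|q|-\alpha)+\Big(1-\frac{\sigma_y}{|q|}\Big)|q^\perp|^2\ge(\sigma_y-\alpha)(|q|-\sigma_y).$$
In both cases $R^\circ:(q-q^\circ)\ge(\sigma_y|q|-q^\circ:q-2\sigma_y^2)^+$. Moreover, $R=R^\circ+P'(q)\xi$, $0\le P'(q)\le I$ and $|R|\le2|e|$. Consequently,
$$\begin{aligned}R:e&=R^\circ:(q-q^\circ)+P'(q)\xi:(e+\xi)-R:\xi\\&\ge(\sigma_y|q|-q^\circ:q-2\sigma_y^2)^+-3|\xi||e|.\end{aligned}$$
Let $R_\pm$ be the remainders for $q=q^*\pm e$. Since $|q^*+e|+|q^*-e|\ge2|e|$ and $q^\circ:q^*\le\sigma_y^2+\sigma_y|\xi|$, addition gives
$$R_+:e-R_-:e\ge\big(2\sigma_y|e|-6\sigma_y^2-2\sigma_y|\xi|\big)^+-6|\xi||e|.\tag{5.2}$$

Now choose $[\hat z,\hat q]$ in the unit ball of $H$ and $S=B_h(x)\cap\Omega$ with $\int_S|\hat q|\ge\omega_0|B_h|^{1/2}$. Put $s:=4\sigma_y|B_h|^{1/2}/\omega_0$ and $e:=s\hat q$. Then $\int_S|e|\ge4\sigma_y|B_h|$ and $\|e\|_{L^2}\le c_0s$. We integrate (5.2) and keep the positive part only on $S$. Using $\omega_0\le c_0$ and the bound on $\delta_*$, we find
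$$\int_\Omega(R_+-R_-):e\ge2\sigma_y^2|B_h|-2\sigma_y|B_h|^{1/2}\delta_*-6c_0s\delta_*\ge\frac{\omega_0^2s^2}8-7c_0s\delta_*\ge\frac{\omega_0^2s^2}{16}.$$
After replacing $e$ by $-e$ if necessary, $\int R_+:e\ge\omega_0^2s^2/32$.

Start at $v^0:=v^*+[0,e]$, whose distance from $v^*$ is at most $Ls$. By (5.1) and the optimality of $v^*$, the new error $d:=v^1-v^*$ satisfies
$$(d,v)_H+\gamma(G(v^0)d,v)_{L^2}=\gamma([0,R_+],v)_{L^2}\quad\text{for all }v\in H.$$
Testing with $v=[0,e]$ and using $\gamma\ge1$ yields $(L+c_0^2)s\|d\|_H\ge\omega_0^2s^2/32$. Hence $\|d\|_H>\theta Ls\ge\theta\|v^0-v^*\|_H$, and $\varrho(\theta)\le Ls$. □

**Theorem 5.2** (Contraction radius versus error). *Let Assumption 3.2 hold and let $L_0\ge1$. There are $\theta,c,C>0$ with the following property. Let $(H,b,\Phi_{\gamma,\sigma_y})$ be any regularization with $\gamma\ge1$ and $L\le L_0$, and let $\mathcal E$ be its error on the loads $l_a$. Then, for every load $l$ with $\mathcal E^{N/3}+\delta_*\le c$,*
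$$\varrho(\theta)\le C\big(\mathcal E^{N/3}+\delta_*\big).$$

*Proof.* Put $\omega_0:=c_1/3$ and $\theta:=\omega_0^2/(40L_0(L_0+c_0^2))$. Let $0<h\le h_0$ satisfy $h^{N/2}\ge K(\mathcal E^{N/3}+\delta_*)$. For a sufficiently large fixed $K$, the condition on $\delta_*$ in Lemma 5.1 holds, and $h^{-3/2}\mathcal E\le c_1/2$. Theorem 3.4 then gives $\omega(h)>\omega_0$. Since $\varrho$ is nondecreasing in $\theta$, Lemma 5.1 yields $\varrho(\theta)\le C'h^{N/2}$. Such $h$ exist if $c$ is small, and we take their infimum. □

For $N=3$, let $\mathcal E_{\max}:=\sup_a\|v_a-\bar v_a\|_V$ be small. Theorem 5.2 gives $\varrho(\theta)\le C\mathcal E_{\max}$ for each load $l_a$. An iterate inside the contraction ball is thus already within $C\mathcal E_{\max}$ of the exact solution. Solving the subproblems to completion from there improves this worst-case bound by at most a constant factor.

**Corollary 5.3** (Superlinear convergence excludes universal consistency). *Let $(H^n,b_n)$ be regularization pairs and $\gamma_n\to\infty$. Suppose that, for each $n$, the local superlinear estimate holds for the unloaded body, i.e. for $l=0$, $\psi=0$ and $\beta\equiv\sigma_y$. Then each pair satisfies (4.1), so that Theorem 4.2 and Corollary 4.3 apply. For a homogeneous isotropic material and $\beta_n$ as in Theorem 4.2, convergence fails for a two-valued yield bound and a smooth force.*

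*Proof.* For the unloaded body, $v^*=0$ and $\delta_*=0$. If $\omega(h)>\omega_0>0$ for arbitrarily small $h$, then Lemma 5.1 gives $\varrho(\theta)=0$ for some $\theta>0$, contrary to the hypothesis. The last assertion is Remark 4.4. □

## 6. SHARPNESS OF THE BOUNDS

Sobolev regularizations attain the exponents found above.

**Proposition 6.1** (Matching upper bounds). *Let Assumption 3.2 hold, $\psi=0$, $m\in\{1,2\}$ and $\gamma\ge1$, and let $h>0$ be small. Consider a regularization with $H_2=H_0^m\cap Q_0$, $\Phi=\Phi_{\gamma,\sigma_y}$ and*
$$b([z,q],[z,q])=b_1(z,z)+h^{2m}\|\nabla^mq\|_{L^2}^2,$$
*where $(H_1,b_1)$ is arbitrary within Definition 3.1. Then*
$$\sup_{a\in U}\|v_a-\bar v_a\|_V\le C(h^{3/2}+\gamma^{-1}).$$
*For $m=2$, estimate (3.3) holds with $M=Ch^{-N(1-2/r)}$, and the unloaded body has $\varrho(\theta)\ge ch^{N/2}$ for all $\theta>0$.*

*Proof.* We translate $a$ to the origin. Let $\zeta$ be smooth, with $0\le\zeta\le1$ and $|\nabla^j\zeta|\le Ch^{-j}$ for $j=1,2$. Let it vanish within distance $h$ of $\partial B_{r_0}$ and equal one beyond distance $2h$. Set $\tilde v:=[0,\tilde q]$ with
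$$\tilde q:=\sigma_yT+\zeta\,(\bar q-\sigma_yT-\bar p/\gamma).$$
The bracket vanishes on $\partial B_{r_0}$ and has bounded first and second derivatives on either side. Hence $\tilde q$ is smooth and compactly supported, and
$$\|\tilde q-\bar q\|_{L^2}\le C(h^{3/2}+\gamma^{-1}),\qquad\|\nabla^2\tilde q\|_{L^2}\le Ch^{-1/2}.$$
In $B_{r_0}$ we have $\tilde q=\sigma_yT-\zeta\bar p/\gamma$. Outside, $\tilde q$ is a convex combination of $\sigma_yT$ and $\bar q$. Therefore $\gamma\mathfrak m(\tilde v)=[0,-\zeta\bar p]$. By (2.3), the derivative of the objective in (3.1) at $\tilde v$ equals
$$(\tilde v-\bar v,\cdot)_V+b(\tilde v,\cdot)+([0,(1-\zeta)\bar p],\cdot)_{L^2}.$$
The last term is $O(h^{3/2})$ in $H^*$. The second is bounded by $Ch^2\|\nabla^2\tilde q\|_{L^2}$, by the Cauchy-Schwarz inequality if $m=2$ and by integration by parts if $m=1$. Since the objective is strongly convex in $H$ with modulus one, the error bound follows.

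For $m=2$, scaling the embedding $H^2(\mathbb R^N)\subset L^\infty$ gives $\|q\|_\infty\le Ch^{-N/2}\|[z,q]\|_H$. Interpolation with $L^2$ yields (3.3). If $\|v^0\|_H\le ch^{N/2}$ with $c$ small, then $|q^0|\le\sigma_y$ and $\mathfrak m(v^0)=G(v^0)v^0$. For the unloaded body, (5.1) then gives $v^1=0=v^*$. □

The case $m=1$, $h=\gamma^{-1/2}$ contains the choices (R1) and (R2) of [9] with zero shifts. Their error on the loads $l_a$ is $O(\gamma^{-3/4})$. In three dimensions they are therefore of optimal order on these loads among all paths admitted in [9]. The case $m=2$, $\gamma\ge h^{-3/2}$ shows that the exponents in Corollary 3.5(i) and Theorem 5.2 cannot be improved. For the latter, the bound is attained by the unloaded body.

**Outlook.** The restrictions in our theorems indicate where improvements remain possible. Section 4 concerns spaces chosen independently of $\beta$. For bounded $\beta$, the weighted space $\beta\,(H_0^1\cap Q_0)$ has both an $L^6$ norm gap and the required density. This change does not affect Theorems 3.4 and 5.2, where $\beta$ is constant. Those theorems leave open what can be achieved by load-dependent regularizations, such as adaptive spaces or proximal terms centered at the current iterate. Finally, Theorem 5.2 concerns contraction from all points of a ball. It gives no lower bound on the iteration count from a particular warm start.

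## APPENDIX A. PROOF OF LEMMA 3.3

We construct the fields with $r_0=1$ and some bounded support. The scaling $\bar u\mapsto r_0\bar u(\cdot/r_0)$, $\bar p\mapsto\bar p(\cdot/r_0)$ then makes the support as small as required. Write $n=x/|x|$ and $\rho=|x|^2-1$.

*Step 1: An elastic field at the yield limit.* Let $\chi$ be smooth, nonincreasing and compactly supported on $[0,\infty)$, with $\chi=1$ exactly on $[0,1]$ and $s:=-r\chi'(r)\le1/2$. Set
$$u^0:=\frac{\sigma_y}{2\mu_2}\chi(|x|)\,Tx,\qquad q^0:=2\mu_2\operatorname{dev}\varepsilon(u^0)=\sigma_y\operatorname{dev}\big(\chi T-s\operatorname{sym}(Tn\otimes n)\big).$$
Then $|q^0|^2\le\sigma_y^2(\chi^2-s(2\chi-s)|Tn|^2)$, and also $|q^0|\le\sigma_y(\chi+s)$. We use the first bound where $\chi\ge1/4$ and the second elsewhere, and obtain
$$|q^0|\le\sigma_y\max(\chi,3/4),\qquad q^0=\sigma_yT\ \text{ on }B_1.\tag{A.1}$$

*Step 2: The displacement in the plastic zone.* Define
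$$\hat u:=\big(x_2-\tfrac13x_2^3,\ -\tfrac13x_1^3\big)\quad\text{if }N=2,$$
$$\hat u:=\big(x_2+\tfrac12x_2(x_1^2-x_2^2-x_3^2),\ \tfrac12x_1(x_2^2-x_1^2-x_3^2),\ x_1x_2x_3\big)\quad\text{if }N=3.$$
Differentiation gives $\operatorname{dev}\varepsilon(\hat u)=-\rho T/\sqrt2$. A suitable multiple $u^{\rm p}$ of $\hat u$ therefore satisfies
$$2\mu_2\operatorname{dev}\varepsilon(u^{\rm p})=-(2\mu_2+k)\rho T .$$

*Step 3: Continuation across the interface.* The unit sphere is noncharacteristic for the Lamé operator. The Cauchy-Kovalevskaya theorem [11] provides unique local analytic solutions of
$$\operatorname{div}\mathbb C(\varepsilon(W)-\rho T)=0,\qquad W=0,\ \nabla W=0\ \text{ on }\partial B_1.$$
By uniqueness they patch to a solution $W$ in a neighborhood of the sphere. The Cauchy data imply $\varepsilon(W)=\rho S+O(\rho^2)$, where $S=\operatorname{sym}(m(n)\otimes n)$ for a smooth vector field $m$. On the sphere, the equation gives $\mathbb C(S-T)n=0$. Thus $\mathbb C(S-T):S=0$, and
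$$2\mu_2\,T:(S-T)=\mathbb C(S-T):T=-\mathbb C(S-T):(S-T)\le0.\tag{A.2}$$

Let $u^1$ be $u^{\rm p}+\chi_{\{\rho>0\}}W$, multiplied by a smooth cutoff that equals one near $\overline B_1$ and is supported in a slightly larger ball. Then $u^1\in W^{2,\infty}$. Near $\overline B_1$,
$$\varepsilon(u^1)-(-\rho)^+T=\varepsilon(u^{\rm p})+\rho T+\chi_{\{\rho>0\}}(\varepsilon(W)-\rho T).$$
The last term vanishes on the sphere, and its image under $\mathbb C$ is divergence-free on both sides. Hence $\operatorname{div}\mathbb C(\varepsilon(u^1)-(-\rho)^+T)$ is smooth on $\mathbb R^N$.

The field $q^1:=2\mu_2\operatorname{dev}\varepsilon(u^1)-(2\mu_2+k)(-\rho)^+T$ vanishes on $B_1$. For small $\rho>0$,
$$|q^1|\le C\rho,\qquad T:q^1=-\big(k-2\mu_2T:(S-T)\big)\rho+O(\rho^2),\tag{A.3}$$
and the bracket is at least $k$ by (A.2).

*Step 4: Conclusion.* For $0<t\le1$ put
$$\bar u:=-(u^0+tu^1),\qquad\bar p:=-t(-\rho)^+T,\qquad\bar q:=q^0+tq^1 .$$
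Property (i) holds with the smooth, compactly supported force $f:=-\operatorname{div}\bar\sigma$. Since $q^0=\sigma_yT+O(\rho^2)$, (A.3) gives (iii). Together with (A.1), it also gives
$$|\bar q|^2\le\sigma_y^2-2t\sigma_yk\rho+Ct\rho^2\le\sigma_y^2\qquad\text{for }0<\rho\le\rho_0,$$
with $\rho_0>0$ independent of $t$. On $\{\rho\ge\rho_0\}$, (A.1) keeps $|q^0|$ uniformly below $\sigma_y$. Thus (ii) holds for small $t$. □

## APPENDIX B. PROOF OF THEOREM 3.4

All constants in this proof are independent of $h$ and of the regularization. Fix $\eta\in C_0^\infty(U)$ with $0\le\eta\le1$, and a ball $U'$ such that $\eta=1$ near $\overline{U'}$. Let $h_0\le\min(1,r_0/4)$ be so small that $\eta=1$ on $U'+B_{2h_0}$ and $\operatorname{supp}\eta+B_{2h_0}\subset U$. For functions of $a$ we write
$$\partial_hv_a:=v_{a+he_1}-v_a,\qquad\partial_h^2v_a:=v_{a+he_1}-2v_a+v_{a-he_1}.$$
The error is $d_a:=v_a-\bar v_a$. By (3.2), $a\mapsto v_a$ is continuous with values in $H$.

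*Step 1: Differences of the exact solutions.* The fields $\bar p,\bar q$ are Lipschitz, and smooth up to the interface from either side. Their second differences are therefore $O(h)$ within distance $h$ of the interface and $O(h^2)$ elsewhere. With $g_a:=\bar\lambda_a-(\bar v_a,\cdot)_V\in V^*$, this gives
$$\|\partial_hg_a\|_{V^*}\le Ch,\qquad\|\partial_h^2g_a\|_{V^*}+\|\partial_h^2\bar v_a\|_V\le Ch^{3/2}.\tag{B.1}$$
Next, $\partial_h\bar p_a$ vanishes outside the union of the two plastic balls, while $\partial_h\bar q_a$ vanishes on their intersection. The symmetric difference of the balls has measure $O(h)$, and both factors are $O(h)$. Hence
$$|\langle\partial_h\bar\lambda_a,\partial_h\bar v_a\rangle|=\Big|\int_\Omega\partial_h\bar p_a:\partial_h\bar q_a\Big|\le Ch^3.\tag{B.2}$$

*Step 2: Differences of the regularized solutions.* By (3.2) and (2.3),
$$\|\partial_hv_a\|_V^2+b(\partial_hv_a,\partial_hv_a)\le(\partial_h\bar v_a,\partial_hv_a)_V+\langle\partial_h\bar\lambda_a,\partial_hv_a\rangle .$$
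We insert $v_a=\bar v_a+d_a$ and discard the term $-\|\partial_hd_a\|_V^2$ on the right. This leaves
$$b(\partial_hv_a,\partial_hv_a)\le\langle\partial_h\bar\lambda_a,\partial_h\bar v_a\rangle+\langle\partial_hg_a,\partial_hd_a\rangle.\tag{B.3}$$
A shift of the integration variable and (B.1) show that
$$\int\eta(a)\langle\partial_hg_a,\partial_hd_a\rangle\,da=\int\big\langle\eta(a-he_1)\partial_hg_{a-he_1}-\eta(a)\partial_hg_a,\ d_a\big\rangle\,da\le Ch^{3/2}\mathcal E .$$
With (B.2) and (B.3) we obtain
$$\int\eta(a)\,b(\partial_hv_a,\partial_hv_a)\,da\le C(h^3+h^{3/2}\mathcal E).$$
Now $\partial_h^2v_a=\partial_hv_a-\partial_hv_{a-he_1}$, and $\|\partial_h^2v_a\|_V\le Ch^{3/2}+\|\partial_h^2d_a\|_V$ by (B.1). Consequently,
$$\Big(\int_{U'}\|\partial_h^2v_a\|_H^2\,da\Big)^{1/2}\le C(h^{3/2}+\mathcal E).\tag{B.4}$$

*Step 3: A functional that detects the interface.* Let $\varsigma_r$ be the normalized surface measure on $\partial B_r$, and set
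$$\pi_h:=\varsigma_{r_0}-\varsigma_{r_0-2h},\qquad j_h:=|B_h|^{-1}\chi_{B_h}.$$
Extending $q$ by zero, define
$$\Theta_a(z,q):=\big(\pi_h*j_h*(T:q)\big)(a),\qquad a\in\mathbb R^N .$$
The inner sphere contributes nothing to $\Theta_a(\partial_h^2\bar v_a)$, since $\bar q$ is constant on $\overline B_{r_0}$. For the outer sphere, let $|n|=1$ and $|y|\le1$. By Lemma 3.3(iii), the second difference of $T:\bar q$ at $r_0n+hy$ equals
$$-\kappa(n)h\big[(n\cdot y+n_1)^+-2(n\cdot y)^++(n\cdot y-n_1)^+\big]+O(h^2).$$
The bracket is $(|n_1|-|n\cdot y|)^+$, which has a positive mean over $n$ and $y$. After reducing $h_0$, we thus have
$$|\Theta_a(\partial_h^2\bar v_a)|\ge ch\qquad\text{for }a\in U'.\tag{B.5}$$

*Step 4: The size of this functional.* The Fourier transform of $\varsigma_r$ is $\mathcal J(r|\xi|)$. Here $\mathcal J$ is the Bessel function $J_0$ if $N=2$, and $\mathcal J(s)=\sin s/s$ if $N=3$. In both cases $|\mathcal J(s)|+|\mathcal J'(s)|\le Cs^{-(N-1)/2}$. Since $(N-1)/2\le1$, it follows that
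$$|\hat\pi_h(\xi)|\le C\min(1,h|\xi|)\,|\xi|^{-(N-1)/2}\le Ch^{(N-1)/2}.\tag{B.6}$$
Plancherel's theorem gives $\|\pi_h*j_h\|_{L^2}\le Ch^{-1/2}$, so that
$$|\Theta_a(v)|\le Ch^{-1/2}\|v\|_V.\tag{B.7}$$

The space $H$ is separable, being a Hilbert space that injects continuously into a separable one. Let $([z_i,q_i])_i$ be an orthonormal basis of $H$, and put $\phi_i:=T:q_i$. For fixed $x$, the sum $\sum_i|(j_h*\phi_i)(x)|^2$ is the squared $H^*$-norm of the functional $[z,q]\mapsto(j_h*(T:q))(x)$. It is at most $\omega(h)^2/|B_h|$, and it vanishes outside $\Omega+B_h$. By Plancherel's theorem and (B.6),
$$\int_{\mathbb R^N}\|\Theta_a\|_{H^*}^2\,da=\sum_i\|\pi_h*j_h*\phi_i\|_{L^2}^2\le Ch^{N-1}\sum_i\|j_h*\phi_i\|_{L^2}^2\le Ch^{-1}\omega(h)^2.\tag{B.8}$$

*Step 5: Conclusion.* We integrate (B.5) over $U'$ and write $\partial_h^2\bar v_a=\partial_h^2v_a-\partial_h^2d_a$. The first part is estimated by (B.4), (B.8) and the Cauchy-Schwarz inequality, and the second by (B.7). This yields
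$$ch\le Ch^{-1/2}\omega(h)\,(h^{3/2}+\mathcal E)+Ch^{-1/2}\mathcal E .$$
Division by $h$ and the bound $\omega\le c_0$ give (3.5). □
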